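# Factor Correlation and the Number of Test Assets: an Oracle Inequality for the Averaged OWL Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (2023) proves an oracle inequality for the Ordered-Weighted-LASSO (OWL) estimator of $S$ non-zero risk prices among $K$ factors, using $N$ test assets. It assumes $S^2\log K=o(N)$ and a restricted eigenvalue condition on the sample Gram matrix. We replace both by $N\gtrsim S\log(eS)\log(eK)$. Our setting has i.i.d. assets, subgaussian errors and design entries, population eigenvalues bounded away from zero, and suitably tuned weights that differ by at most a factor of two. The OWL estimator then prices the sample at the minimax rate $S\log(eK/S)/N$. Its average over random half-samples also estimates the risk prices at that rate, with an $\ell_1$ approximation term if they are not exactly sparse. The probability tends to one as $K$ and the ratio of $N$ to the threshold grow. No estimator satisfies such an inequality with a smaller order of $N$. For exactly sparse risk prices, the same order is necessary when $K$ is at most polynomial in $S$.

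JEL classification: C13, C55, G12

Keywords: Factor Correlation, OWL, Oracle Inequality, Restricted Eigenvalue, Subsampling

## 1 Introduction

A cross-sectional study of the factor zoo has many correlated candidate factors and a limited supply of test assets. Sun (2023) proposes to estimate risk prices in this situation with the OWL estimator of Figueiredo and Nowak (2016). The main guarantee there, Theorem 2.2, restricts the tail of each design entry separately, so it allows strong dependence across factors. However, it requires $N$ to be much larger than $S^2\log K$. It also takes a restricted eigenvalue condition on the realized sample as given.

In this paper we ask how many test assets such a guarantee really needs. We assume i.i.d. assets, the same entrywise subgaussian tails, and a lower bound on the population eigenvalues. The answer is then of order
$$S\log(eS)\log(eK).$$

Our first contribution is an oracle inequality at this sample size, for weights that differ by at most a factor of two. The bound on in-sample pricing errors holds for the OWL estimator itself. The full inequality, which includes the $\ell_1$ and $\ell_2$ errors of the risk prices, holds for the average of OWL estimates over random half-samples. It improves the rate from $S\log K/N$ to $S\log(eK/S)/N$, removes a remainder proportional to the size of the risk prices, and covers approximate sparsity. For bounded entries, order $S\log(eK)$ assets suffice.

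Our second contribution is a matching lower bound. Every estimator that satisfies the full inequality needs this many assets, even when the population Gram matrix is a known multiple of the identity.

We also give an example, with equal weights and more than the required number of assets, in which the sample restricted eigenvalue tends to zero and an unaveraged minimizer misses the rate.

**Related literature**

Most oracle inequalities for penalized least squares rest on the restricted eigenvalue condition of Bickel et al. (2009). Under conditions of this kind, Bellec et al. (2018) obtain the minimax rate $S\log(eK/S)/N$ for the LASSO and for sorted $\ell_1$ penalties. Oliveira (2016) and Lecué and Mendelson (2017) verify the condition at sample sizes of the Gaussian order. They use moment or small-ball assumptions on linear combinations of the columns, which entrywise tail bounds do not imply.

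Under entrywise assumptions, the condition is studied by Rudelson and Zhou (2013) and Kuchibhotla and Chakrabortty (2022). For bounded entries, Haviv and Regev (2017) and Brugiapaglia et al. (2021) reach order $S\log^2S\log K$. Burstein et al. (2026) remove one factor $\log S$ for flat unitary matrices. Błasiok et al. (2019) show that restricted isometry can require order $S\log S\log(K/S)$. Our theorem applies below the sample size at which the sample restricted eigenvalue is guaranteed to stay away from zero.

The closest work is Candès and Plan (2011). For bounded isotropic designs and a fixed target, they prove exact noiseless recovery from order $S\log K$ observations. At that sample size, their bounds under noise or approximate sparsity lose logarithmic factors. Kueng and Gross (2014) extend the noiseless result to anisotropic designs. Multistage stochastic approximation also relies only on population curvature (Agarwal et al., 2012; Juditsky et al., 2023), but its guarantees depend on an initial bound on the target. To our knowledge, the inequality below is the first without such losses at the smallest possible order of $N$.

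Several of our tools are borrowed. Lemma 2 is a row-by-row version of the golfing scheme of Gross (2011), with an update resembling that of Strohmer and Vershynin (2009). Averaging over resamples goes back to Breiman (1996) and Bühlmann and Yu (2002), and we analyze it with the conditioning argument of Hoeffding (1948). The lower bound uses the multiscale encoding of Do Ba et al. (2010) and the channel capacity argument of Price and Woodruff (2011). The main new step shows that averaging turns a bound in one direction at a time into a bound on the whole error vector.

Section 2 states the model and the results, and Section 3 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

We use the cross-sectional model of Sun (2023),
$$\mu_R=Cb^0+\epsilon. \tag{1}$$
Here $\mu_R\in\mathbb R^N$ collects mean excess returns, $C$ is the $N\times K$ matrix of covariances between returns and factors, and $b^0$ is a non-random vector of risk prices. As in Theorem 2.2 of that paper, $\mu_R$ and $C$ are treated as observed.

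The $i$th row of $C$ is $x_i'$, and $C_A$ contains the rows indexed by $A$. Write $\hat\Sigma=C'C/N$ and $\Sigma=\mathrm E\,x_ix_i'$. Set $\|u\|_\Sigma^2=u'\Sigma u$ and $\|u\|_{\hat\Sigma}^2=u'\hat\Sigma u$. Fix $S\in\{1,\dots,K\}$, and let $s$ index $S$ entries of $b^0$ of largest magnitude. The vector $u_s$ equals $u$ on $s$ and zero elsewhere.

### 2.2 The OWL estimator and its half-sample average

Let $\Omega_\omega(b)=\sum_j\omega_j|b|_{[j]}$, where $|b|_{[1]}\ge\dots\ge|b|_{[K]}$. We allow any weights with
$$2\lambda\ge\omega_1\ge\dots\ge\omega_K\ge\lambda>0. \tag{2}$$
The linear weights $\omega_j=\lambda_1+(K-j)\lambda_2$ of Bondell and Reich (2008) and Sun (2023) qualify whenever $(K-1)\lambda_2\le\lambda_1$. By comparison, the conditions of Sun's theorem force $\omega_1/\omega_K\to1$.

For a set $A$ of assets, let
$$\hat b_A\in\arg\min_b\ \tfrac12\|\mu_{R,A}-C_Ab\|_2^2+\Omega_\omega(b). \tag{3}$$
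If there are several minimizers, one is chosen by any fixed measurable rule that uses only the data in $A$. The OWL estimator $\hat b$ uses all $N$ assets. The *averaged OWL estimator* is
$$\bar b=\frac1{K^2}\sum_{k=1}^{K^2}\hat b_{A_k},$$
where the $A_k$ are uniformly random sets of $\lfloor N/2\rfloor$ assets, independent of each other and of the data. It requires $K^2$ convex programs and no further tuning parameter.

### 2.3 Asymptotic properties

**Assumption 1 (Random variables).** *The pairs $(x_i,\epsilon_i)$ are i.i.d., with $\mathrm E\,\epsilon_ix_i=0$ and $\mathrm E\exp(\epsilon_i^2/\sigma^2)\le e$. For some $\alpha\in[2,\infty]$, $\mathrm E\exp(|x_{ij}|^\alpha)\le e$ for all $j$. For $\alpha=\infty$ this means $|x_{ij}|\le1$.*

After rescaling, $\alpha=2$ is the tail condition of Sun (2023). That paper states independence for the products $\epsilon_ix_{ij}$, whereas we require it of the rows. The errors may depend on the design.

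**Assumption 2 (Population eigenvalues).** *The smallest eigenvalue of $\Sigma$ is at least $\phi^2>0$.*

Sun (2023) uses this condition in the proof of Corollary 2.2 and in Appendix D. The largest eigenvalue is unrestricted, so the factors may share strong common components. Assumption 1 implies $\phi\le1$. Define
$$N_*=\frac S{\phi^2}\Big(\log\frac{eS}\phi\Big)^{2/\alpha}\log(eK),\qquad r=\frac{\lambda\sqrt S}{N\phi}+\frac{\phi\,\|b^0_{s^c}\|_1}{\sqrt S}.$$

**Theorem 2.1 (Oracle inequality).** *There are absolute constants $c_0,c$ with the following property. Let Assumptions 1 and 2 and condition (2) hold, and suppose that*
$$N\ge c_0N_*,\qquad \lambda\ge c_0\,\sigma\sqrt{N\log(eK/S)}.$$
*Then, for each $b^0\in\mathbb R^K$:*

*(a) With probability at least $1-(2K)^{-8}$, every OWL minimizer satisfies*
$$\|\hat b-b^0\|_{\hat\Sigma}^2+\frac\lambda N\|(\hat b-b^0)_{s^c}\|_1\le c\Big(\frac\lambda N\Big)^2\frac S{\phi^2}+c\,\frac\lambda N\|b^0_{s^c}\|_1. \tag{4}$$

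*(b) With probability at least $1-1/(8K)-c\sqrt{N_*/N}$,*
$$\|\bar b-b^0\|_{\hat\Sigma}+\|\bar b-b^0\|_\Sigma+\frac\phi{\sqrt S}\|\bar b-b^0\|_1\le c\,r. \tag{5}$$

Proof: see Appendices A.1 to A.3.

**Corollary 2.1 (Convergence rate).** *Let Assumptions 1 and 2 and condition (2) hold, with $\alpha=2$ and with $\sigma,\phi$ fixed. Let $b^0$ have at most $S$ non-zero entries, and take $\lambda=\kappa\sigma\sqrt{N\log(eK/S)}$ for a fixed $\kappa\ge c_0$. Suppose $K\to\infty$ and $S\log(eS)\log(eK)=o(N)$. Then, with probability tending to one,*
$$\|\bar b-b^0\|_{\hat\Sigma}^2+\frac\lambda N\|\bar b-b^0\|_1\le c\Big(\frac\lambda N\Big)^2\frac S{\phi^2}, \tag{6}$$
$$\|\bar b-b^0\|_1=O\Big(S\sqrt{\tfrac{\log(eK/S)}N}\Big),\qquad \|\bar b-b^0\|_2=O\Big(\sqrt{\tfrac{S\log(eK/S)}N}\Big).$$
*The unaveraged $\hat b$ satisfies (6) with $\phi$ replaced by $\min(\phi,\phi_0)$, where*
$$\phi_0^2=\min_{1\le|s_0|\le S}\ \min_{u\ne0:\ \|u_{s_0^c}\|_1\le3\|u_{s_0}\|_1}\frac{u'\hat\Sigma u}{\|u_{s_0}\|_2^2}$$
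*is the sample restricted eigenvalue.*

Proof: see Appendix A.4.

Up to constants, (6) is inequality (12) of Sun (2023), with a smaller $\lambda$ and without its term $2\lambda_2(K-1)\|b^0\|_1/N$. For $S\le K/2$, the two estimation rates are minimax optimal (Bellec et al., 2018, Section 7). If $S$ is unknown, one can use $\log(eK)$ in $\lambda$ and obtain Sun's rates under the weaker condition on $N$.

### 2.4 How many test assets are needed?

Fix $\alpha$, $\sigma>0$ and $1\le S\le K$. Let $\mathcal P$ be the set of laws in Assumption 1 with $\Sigma=I/36$ and with $\epsilon_i\sim\mathcal N(0,\sigma^2/4)$ independent of $x_i$. In this subsection $\phi=1/6$.

**Theorem 2.2 (Necessity).** *There is an absolute constant $c>0$ such that the following holds for every estimator $\tilde b$, which may be randomized and may know the law. Let $Q_0,Q\ge0$ be finite.*

*(a) Suppose $\mathbb P(\|\tilde b-b^0\|_2\le Q_0)\ge3/4$ for all laws in $\mathcal P$ and all $S$-sparse $b^0$. Then $N\ge cS(\log eS)^{1+2/\alpha}$.*

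*(b) Suppose $\mathbb P\big(\|\tilde b-b^0\|_2\le Q_0+Q\|b^0_{s^c}\|_1/\sqrt S\big)\ge3/4$ for all laws in $\mathcal P$ and all $b^0\in\mathbb R^K$. Then $N\ge cN_*/\log(Q+2)$.*

Proof: see Appendix A.5.

By (5), $\bar b$ meets the hypothesis of (b) with an absolute $Q$ once $N$ is a large multiple of $N_*$. Thus $N_*$ is the exact order for all $S$, $K$ and $\alpha$. Part (a) gives the same conclusion for exactly sparse risk prices when $K$ is at most a fixed power of $S$. In particular, the extra factor $\log(eS)$ in passing from bounded to subgaussian entries is unavoidable.

### 2.5 Discussion on restricted eigenvalues and averaging

The next result explains why the two parts of Theorem 2.1 concern different estimators.

**Proposition 2.1.** *For each $\alpha\in[2,\infty]$ there is a sequence of designs satisfying Assumptions 1 and 2, with $\epsilon=0$, $\phi^2=1/360$, $K\to\infty$ and $N/N_*\to\infty$, for which $\phi_0\to0$ in probability. Moreover, for equal weights $\omega_j=\lambda>0$, there are $S$-sparse vectors $b^0$ and a choice of minimizer $\hat b$ such that $\|\hat b-b^0\|_2/r\to\infty$ in probability.*

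Proof: see Appendix A.6.

In this example the sample nearly annihilates certain sparse vectors, and a minimizer can move far along one of them. Which vectors are affected depends on the sample. Lemma 2 controls the error in any direction chosen without seeing a fixed fraction of the rows. The errors from two half-samples therefore have a small expected inner product, even when each error is large. This is why their average is accurate.

## 3 Conclusion

With i.i.d. assets, subgaussian errors and entries, and population eigenvalues bounded below, the oracle inequality (5) requires order $S\log(eS)\log(eK)$ test assets. The averaged OWL estimator attains it at that order.

Three questions remain open. We do not determine the threshold for exactly sparse risk prices when $K$ grows faster than every power of $S$. Proposition 2.1 uses equal weights and non-unique minimizers, so it does not decide whether strictly decreasing weights make averaging unnecessary. Finally, we do not treat the time-series error in estimating $C$ and $\mu_R$.

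# Appendix

## A Proof of theorems

The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants. Write $p_K=(2K)^{-10}$ and $\|a\|_*=\|\Sigma^{-1/2}a\|_2$, so that $\|a\|_*\le\|a\|_2/\phi$.

We use Bernstein's inequality in martingale form. If $Y_i$ is adapted and $\mathrm E(|Y_i|^k\mid\mathcal F_{i-1})\le k!\,vh^{k-2}$ for all integers $k\ge2$, then
$$\mathbb P\Big(\Big|\sum_{i\le n}\big[Y_i-\mathrm E(Y_i\mid\mathcal F_{i-1})\big]\Big|>nt\Big)\le2e^{-cn\min(t^2/v,\ t/h)}. \tag{A.1}$$

### A.1 Three lemmas

Set
$$\delta=\frac1{1728},\qquad \nu=\frac{\delta\phi}{\sqrt S},\qquad \tau=\Big(c_1\log\frac{eS}\phi\Big)^{1/\alpha},\qquad M=\frac\tau\nu.$$
For $\alpha<\infty$, put $\pi=e^{1-\tau^\alpha}$ and choose the absolute constant $c_1\ge1$ so large that $\pi^{1/4}\le1/(4M)$. This is possible because $\tau^2\le\tau^\alpha$. For $\alpha=\infty$, put $\tau=1$ and $\pi=0$. In both cases $M^2\log(eK)\asymp N_*$.

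**Lemma 1 (Truncation).** *Let $x$ be a generic row. For $\|w\|_\Sigma\le1$, define*
$$g_w(x)=(x'w)\,\mathbf 1\{|x'w|\le M,\ \|x_s\|_2^2\le S\tau^2\}.$$
*Then $\mathrm Eg_w^2\le1$, $\|\mathrm E\,g_wx-\Sigma w\|_\infty\le2\nu$, and $\mathrm E|g_wx_j|^k\le k!\,\tau^2(M\tau)^{k-2}$ for $k\ge2$. Also, for every $w\in\mathbb R^K$,*
$$\mathrm E(x'w)^4\le\tau^2\|w\|_1^2\|w\|_\Sigma^2+\|w\|_1^4/M^2. \tag{A.2}$$

*Proof.* Let $Y$ be any of $|x_j|$, $\|x_s\|_2/\sqrt S$ or $|x'w|/\|w\|_1$. By convexity, $Y$ satisfies the tail condition imposed on the entries. Hence $\mathbb P(Y>\tau)\le\pi$ and $\mathrm EY^{2k}\le k!\,\mathrm Ee^{Y^2}\le e^2k!$.

The bound $\mathrm Eg_w^2\le1$ is immediate. With $f=x'w$,
$$|f-g_w||x_j|\le\tau|f|\mathbf 1\{|f|>M\}+|f||x_j|\big(\mathbf 1\{|x_j|>\tau\}+\mathbf 1\{\|x_s\|_2^2>S\tau^2\}\big).$$
By Hölder's inequality, the expectation is at most $\tau/M+4\pi^{1/4}\le2\nu$.

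Splitting at $|x_j|=\tau$ gives $\mathrm E|g_wx_j|^k\le M^{k-2}\tau^k+M^k(e^2k!\,\pi)^{1/2}$, which implies the moment bound. Splitting at $|x'w|=\tau\|w\|_1$ gives (A.2), since $(24e^2\pi)^{1/2}\le M^{-2}$. □

**Lemma 2 (One direction).** *There is an integer $n_0\asymp N_*$, with $n_0\ge\max\{S,15\log(2K)\}$, such that the following holds. Fix a set $I$ of at least $n_0$ rows and a vector $a$. With probability at least $1-p_K$,*
$$|a'u|\le\|a\|_*\Big(\frac{42\|C_Iu\|_2}{\sqrt{|I|}}+\frac{\phi\|u_{s^c}\|_1}{32\sqrt S}\Big)\quad\text{for all }u\in\mathbb R^K. \tag{A.3}$$
*By conditioning, $a$ may depend on the data outside $I$.*

*Proof.* Assume $\|a\|_*\le1$. Put $n=\lfloor|I|/2\rfloor$ and label $2n$ of the rows $1,\dots,2n$. We construct numbers $y_i$ such that $\sum_iy_ix_i$ approximates $a$.

For $i\le n$, set $g_i=g_{\Sigma^{-1}a}(x_i)$ and $y_i=g_i/n$. For $i\ge n$, let
$$q_i=\Big(a-\sum_{k\le i}y_kx_k\Big)_s,\qquad \rho_i=\|q_i\|_2,\qquad \bar q_i=q_i/\rho_i.$$
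If $q_i=0$, let $\bar q_i$ be a fixed unit vector supported on $s$. For $i>n$, set
$$g_i=g_{\phi\Sigma^{-1}\bar q_{i-1}}(x_i),\qquad y_i=\eta(\rho_{i-1})g_i,$$
where
$$\eta(\rho)=\Big(\frac n8+\frac1{\gamma\rho}\Big)^{-1},\qquad \eta(0)=0,\qquad \gamma=\frac\phi{4S\tau^2}.$$
Lemma 1 applies at each step, because $\|\phi\Sigma^{-1}\bar q\|_\Sigma\le1$. Note that $\eta(\rho)\le\min(8/n,\gamma\rho)$.

Apply (A.1) to the following sequences:

- $g_ix_{ij}$ for $i\le n$, and $(n/8)y_ix_{ij}$ for $i>n$, with $(v,h,t)=(\tau^2,M\tau,\nu)$;
- $g_i^2$ on each half, with $(v,h,t)=(M^2,M^2,1)$;
- $g_i\bar q_{i-1}'x_i$ for $i>n$, with $(v,h,t)=(S\tau^2,M\tau\sqrt S,\nu\sqrt S)$.

Each exponent equals $cn/M^2$. For $i>n$, the conditional mean of $g_ix_i$ is within $2\nu$ of $\phi\bar q_{i-1}$ in every coordinate. Hence, outside an event of probability $\lesssim Ke^{-cn/M^2}$,
$$\Big\|a-\sum_{i\le n}y_ix_i\Big\|_\infty\le3\nu,\qquad \max_{j\notin s}\Big|\sum_{i>n}y_ix_{ij}\Big|\le24\nu,\qquad \sum_{i>n}g_i\bar q_{i-1}'x_i\ge\frac{3n\phi}4,$$
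and $\sum g_i^2\le2n$ on each half. In particular, $\rho_n\le\phi$ and $\|y\|_2^2\le130/n$.

We next show that $\rho_{2n}$ is very small. If some $\rho_i=0$, then $\rho_{2n}=0$. Otherwise consider $\Psi(\rho)=n\rho/8+\gamma^{-1}\log\rho$, which is increasing and concave, with $\Psi'=1/\eta$. Since $\rho_i-\rho_{i-1}\le(\rho_i^2-\rho_{i-1}^2)/(2\rho_{i-1})$,
$$\Psi(\rho_i)-\Psi(\rho_{i-1})\le-g_i\bar q_{i-1}'x_i+\frac{\eta(\rho_{i-1})}{2\rho_{i-1}}g_i^2S\tau^2\le-g_i\bar q_{i-1}'x_i+\frac\phi8g_i^2.$$
Summing gives $\Psi(\rho_{2n})\le\Psi(\phi)-n\phi/2$. Therefore
$$\rho_{2n}\le\phi e^{-3\gamma n\phi/8}\le\frac\phi{2\sqrt S},$$
provided $n_0/N_*$ is a large enough constant.

Put $T(u)=12\|C_Iu\|_2/\sqrt n+27\nu\|u_{s^c}\|_1$. Writing $a'u=\sum_iy_ix_i'u+(a-\sum_iy_ix_i)'u$, we obtain
$$|a'u|\le T(u)+\frac{\phi\|u_s\|_2}{2\sqrt S}\quad\text{for all }u. \tag{A.4}$$
Apply (A.4) also to the $S$ vectors $\phi e_j$, $j\in s$. This gives $\phi\|u_s\|_2\le\sqrt S\,T(u)+\phi\|u_s\|_2/2$, so the last term of (A.4) is at most $T(u)$. Thus $|a'u|\le2T(u)$, which implies (A.3) because $n\ge|I|/3$ and $54\delta=1/32$.

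The total failure probability is $\lesssim K^2e^{-cn/M^2}$. This is at most $p_K$ if $n_0/N_*$ is a large enough constant. □

**Lemma 3 (Pricing errors).** *Let $n_0\le|I|\le N$, and let $\lambda$ be as in Theorem 2.1. With probability at least $1-p_K$, the vector $\zeta=\sum_{i\in I}\epsilon_ix_i$ can be written as*
$$\zeta=\xi+\chi,\qquad \|\xi\|_\infty\le\frac\lambda8,\qquad \|\chi\|_*\le\frac{\lambda\sqrt S}{8\phi},$$
*where $\xi$ and $\chi$ depend only on the data in $I$.*

*Proof.* Put $n=|I|$ and $D=\log(eK/S)\le n$. The products $\epsilon_ix_{ij}$ are centered and subexponential, so
$$\mathbb P\big(|\zeta_j|>c\sigma(\sqrt{nt}+t)\big)\le2e^{-t}. \tag{A.5}$$
If $S\le\sqrt K$, then $D\asymp\log(eK)$, and a union bound proves the claim with $\chi=0$.

Suppose $S>\sqrt K$. Let $U=\{u:\|u\|_1\le\sqrt S,\ \|u\|_\Sigma\le\phi\}$ and $F=\sup_{u\in U}\zeta'u$. By duality,
$$F=\min_{\xi+\chi=\zeta}\big(\sqrt S\|\xi\|_\infty+\phi\|\chi\|_*\big).$$
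It therefore suffices to show $F\le\lambda\sqrt S/8$.

The set $U$ lies in the Euclidean unit ball, so $F\le\vartheta\sqrt S+\big(\sum_j(|\zeta_j|-\vartheta)_+^2\big)^{1/2}$ for every $\vartheta>0$. For a suitable $\vartheta\asymp\sigma\sqrt{nD}$, integrating (A.5) gives $\mathrm E(|\zeta_j|-\vartheta)_+^2\lesssim\sigma^2ne^{-D}$. Hence $\mathrm EF\lesssim\sigma\sqrt{nSD}$.

Theorem 4 of Adamczak (2008), for suprema of sums of independent centered variables, gives
$$\mathbb P(F>2\mathrm EF+t)\le e^{-t^2/(3nv)}+3e^{-ct/h}.$$
Here $v=\sup_U\mathrm E\epsilon^2(x'u)^2$, and $h$ is the $\psi_1$ norm of $\max_i\sup_U|\epsilon_ix_i'u|$. Hölder's inequality and the maximal inequality for $\psi_1$ norms give
$$v\le\sup_U\|\epsilon^2\|_{L_4}\|x'u\|_{L_2}\|x'u\|_{L_4}\lesssim\sigma^2\sqrt S,\qquad h\lesssim\sigma\sqrt S\log(2nK).$$
Since $K<S^2\le n^2$, both $\sqrt S$ and $\sqrt n/\log(2nK)$ are $\gtrsim\log(2K)$. Taking $t$ to be a large multiple of $\sigma\sqrt{nS}$ makes the probability at most $p_K$. The claim follows for large $c_0$. □

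### A.2 Proof of Theorem 2.1(a)

We treat any fixed $A$ with $|A|\ge N/3$. Let $u=\hat b_A-b^0$, for any minimizer. The first-order condition for (3) gives
$$\|C_Au\|_2^2\le\epsilon_A'C_Au+\Omega_\omega(b^0)-\Omega_\omega(\hat b_A).$$

Define $z$, supported on $s$, by assigning $\omega_k\operatorname{sign}(b^0_j)$ to the index $j$ with the $k$th largest $|b^0_j|$. Then $\|z\|_2\le2\lambda\sqrt S$ and $\Omega_\omega(b^0)\le z'b^0+2\lambda\|b^0_{s^c}\|_1$. By the rearrangement inequality, $\Omega_\omega(b)\ge z'b+\lambda\|b_{s^c}\|_1$ for all $b$. Consequently,
$$\|C_Au\|_2^2+\lambda\|u_{s^c}\|_1\le(C_A'\epsilon_A-z)'u+3\lambda\|b^0_{s^c}\|_1. \tag{A.6}$$

Split $A$ into $I_1$ and $I_2$, each of size at least $N/7\ge n_0$. Let $\xi_k,\chi_k$ be given by Lemma 3 on $I_k$, and set $a_k=\chi_k+(\xi_k)_s-z/2$. Then $\|a_k\|_*\le2\lambda\sqrt S/\phi$ and
$$(C_A'\epsilon_A-z)'u\le a_1'u+a_2'u+\frac\lambda4\|u_{s^c}\|_1.$$
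The vector $a_1$ depends only on $I_1$, so Lemma 2 applies to it on $I_2$. Likewise, it applies to $a_2$ on $I_1$. With probability at least $1-4p_K$, (A.6) therefore yields
$$\|C_Au\|_2^2+\frac\lambda2\|u_{s^c}\|_1\le\frac{c\lambda\sqrt S}{\phi\sqrt N}\|C_Au\|_2+3\lambda\|b^0_{s^c}\|_1.$$
Absorbing the first term on the right gives
$$\frac{\|C_Au\|_2^2}N+\frac\lambda N\|u_{s^c}\|_1\lesssim\frac{\lambda^2S}{N^2\phi^2}+\frac\lambda N\|b^0_{s^c}\|_1=\frac{\lambda\sqrt S}{N\phi}\,r. \tag{A.7}$$
Taking $A=\{1,\dots,N\}$ proves (4). □

### A.3 Proof of Theorem 2.1(b)

Let $n=\lfloor N/2\rfloor$ and $\Delta=\sqrt{N_*/N}$, and let $R$ be a large absolute multiple of $r$. For $|A|=n$, let $G_A$ be the event that $u=\hat b_A-b^0$ satisfies
$$\|C_Au\|_2\le R\sqrt n,\qquad \phi\|u_{s^c}\|_1\le R\sqrt S,\qquad \|u\|_\Sigma\le R\sqrt K. \tag{A.8}$$
The first two bounds follow from (A.7). The third then follows from Lemma 2 applied to the $K$ vectors $\Sigma^{1/2}e_j$. Thus $\mathbb P(G_A^c)\le(K+4)p_K\le(2K)^{-7}$.

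Put $v_A=(\hat b_A-b^0)\mathbf 1_{G_A}$. This vector depends only on the data in $A$ and always satisfies (A.8). For a set $T$ of at least $n$ assets, let $V(T)$ be the average of $v_A$ over all $n$-subsets of $T$. Its law depends on $T$ only through $|T|$.

**Step 1: the second moment.** We show that
$$\mathrm E\|V(T)\|_\Sigma^2\lesssim R^2\quad\text{whenever }|T|\ge3n/2. \tag{A.9}$$

Fix $A,B$ with $|A\setminus B|\ge n/6$, and note that $n/6\ge n_0$. Let $\mathcal F$ be generated by the data in $A\cap B$, and let $w_A=\mathrm E(v_A\mid\mathcal F)$. When $w_A\ne0$, the vector $a=\Sigma w_A/\|w_A\|_\Sigma$ has $\|a\|_*=1$ and does not depend on the data in $A\setminus B$. Lemma 2 on $A\setminus B$, together with (A.8), gives
$$\|w_A\|_\Sigma=\mathrm E(a'v_A\mid\mathcal F)\le(42\sqrt6+1)R+p_KR\sqrt K\lesssim R.$$
The same bound holds for $w_B=\mathrm E(v_B\mid\mathcal F)$. Given $\mathcal F$, the vectors $v_A$ and $v_B$ are independent. Hence
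$$\mathrm E\,v_A'\Sigma v_B=\mathrm E\,w_A'\Sigma w_B\lesssim R^2.$$

For independent uniform $n$-subsets $A,B$ of $T$, the mean of $|A\setminus B|$ is at least $n/3$. By the hypergeometric tail bound, the fraction of pairs with $|A\setminus B|<n/6$ is at most $e^{-n/18}\le1/K$. For such pairs $v_A'\Sigma v_B\le KR^2$. Averaging over all pairs proves (A.9).

**Step 2: the upper tail.** For $|T|=m$, define $d_m=\mathrm E\big(\|V(T)\|_\Sigma^2-(43R)^2\big)_+$. Let $l=8n_0$, and take $|T|=m+l\le N$ with $m\ge3n/2$. Draw a uniform $l$-subset $J$ and an independent uniform $n$-subset $B$ of $T$. Subscripts on $\mathrm E$ and $\mathbb P$ denote averaging over such sets with the data fixed. We have
$$\|V(T)\|_\Sigma^2=\mathrm E_{J,B}\,V(T\setminus J)'\Sigma v_B.$$

The set $I=B\cap J$ has mean size at least $l/3$, and $\mathbb P(|I|<n_0)\le e^{-2n_0/3}\le p_K$. For fixed $J$ and $B$, the vector $V(T\setminus J)$ does not depend on the data in $I$. By Lemma 2, outside an event $H$ of overall probability at most $2p_K$,
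$$V(T\setminus J)'\Sigma v_B\le\|V(T\setminus J)\|_\Sigma\Big(\frac{42\|C_Iv_B\|_2}{\sqrt{|I|}}+R\Big).$$
Given $B$ and the value of $|I|\ge1$, the set $I$ is uniform in $B$. The average of $\|C_Iv_B\|_2^2/|I|$ is therefore at most $R^2$. By the Cauchy–Schwarz inequality,
$$\|V(T)\|_\Sigma^2\le43R\big(\mathrm E_J\|V(T\setminus J)\|_\Sigma^2\big)^{1/2}+KR^2\,\mathbb P_{J,B}(H).$$
The first term is at most $\frac12(43R)^2+\frac12\mathrm E_J\|V(T\setminus J)\|_\Sigma^2$. Subtracting $(43R)^2$, and taking positive parts and expectations, gives
$$d_{m+l}\le\tfrac12d_m+2Kp_KR^2.$$
Starting from (A.9), we can iterate this $\gtrsim N/n_0$ times before reaching any $m\in[7N/8,N]$. For such $m$,
$$d_m\le\big(c\Delta+(2K)^{-8}\big)R^2. \tag{A.10}$$

**Step 3: the sample norm.** Let $V=V(\{1,\dots,N\})$. For each $i$, $V$ is a convex combination of $V^{+i}$ and $V^{-i}$, the averages of $v_A$ over sets that do and do not contain $i$. By Jensen's inequality,
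$$\frac1N\sum_i(x_i'V^{+i})^2\le\mathrm E_A\frac{\|C_Av_A\|_2^2}n\le R^2.$$
Now let $J$ be a uniform set of $\lfloor N/8\rfloor$ assets. Since $V^{-i}=\mathrm E_J[V(J^c)\mid i\in J]$,
$$\frac1N\sum_i(x_i'V^{-i})^2\le\mathrm E_J\frac{\|C_JV(J^c)\|_2^2}{|J|}.$$

For fixed $J$, the vector $w=V(J^c)$ is independent of $C_J$. By (A.8) and Assumption 2, $\|w\|_1\le\sqrt S(\|w\|_\Sigma+R)/\phi$. So (A.2) gives $\mathrm E[(x_i'w)^4\mid w]\lesssim N_*(\|w\|_\Sigma+R)^4$ for $i\in J$. Bounding the mean absolute deviation by the standard deviation, and using (A.9),
$$\mathrm E\,\Big|\frac{\|C_Jw\|_2^2}{|J|}-\|w\|_\Sigma^2\Big|\lesssim\Delta\,\mathrm E(\|w\|_\Sigma+R)^2\lesssim\Delta R^2.$$
Together with (A.10), this yields
$$\mathrm E\big(\|V\|_{\hat\Sigma}^2-R^2-(43R)^2\big)_+\le\big(c\Delta+(2K)^{-8}\big)R^2.$$
Apply Markov's inequality to this bound and to (A.10). Both $\|V\|_\Sigma$ and $\|V\|_{\hat\Sigma}$ are then at most $44R$, with probability at least $1-c\Delta-2(2K)^{-8}$.

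**Step 4: finitely many half-samples.** Let $\bar v=K^{-2}\sum_kv_{A_k}$. With probability at least $1-K^2(2K)^{-7}$, all the events $G_{A_k}$ occur, and then $\bar b-b^0=\bar v$.

Given the data, the $v_{A_k}$ are i.i.d. with mean $V$. The rows outside $A$ are independent of $v_A$, so (A.8) gives $\mathrm E\|v_A\|_{\hat\Sigma}^2\le(K+1)R^2$. Hence
$$\mathrm E\big(\|\bar v-V\|_\Sigma^2+\|\bar v-V\|_{\hat\Sigma}^2\big)\le3R^2/K.$$
The sum inside the expectation exceeds $48R^2$ with probability at most $1/(16K)$. Finally, $\phi\|\bar v\|_1/\sqrt S\le\|\bar v\|_\Sigma+R$. Adding the failure probabilities proves (5). □

### A.4 Proof of Corollary 2.1

Here $b^0_{s^c}=0$, $r=\lambda\sqrt S/(N\phi)$ and $N_*/N\to0$. The claims for $\bar b$ follow from (5) and $\|u\|_2\le\|u\|_\Sigma/\phi$.

For $u=\hat b-b^0$, either $\|u_s\|_1\le\|u_{s^c}\|_1/3$, or the definition of $\phi_0$ gives $\|u_s\|_1\le\sqrt S\|u\|_{\hat\Sigma}/\phi_0$. In both cases (4) gives the claim. □

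### A.5 Proof of Theorem 2.2

**The design.** Let $Y$ be a random vector in $\{\pm1\}^d$ with $\mathrm EYY'=I$. For an integer $m\ge1$, put
$$\theta=(\log em)^{1/\alpha},\qquad p=\frac1{m\theta^2}.$$
Independently of $Y$, draw $B\sim\text{Bernoulli}(p)$ and independent uniform signs $U_{jk}$. Define
$$Z_{jk}=\theta BY_j+U_{jk}-\frac1m\sum_{l\le m}U_{jl},\qquad j\le d,\quad k\le m.$$
Within block $j$, the second moment matrix is $\theta^2p\mathbf 1\mathbf 1'+I-\mathbf 1\mathbf 1'/m=I$. Different blocks are orthogonal, so $\mathrm EZZ'=I$.

We also have $|Z_{jk}|\le3\max(\theta B,1)$. For finite $\alpha$, $\mathrm E\exp(\max(\theta B,1)^\alpha)\le2e$, so Jensen's inequality gives $\mathrm E\exp(|Z_{jk}/6|^\alpha)\le(2e)^{1/4}\le e$. For $\alpha=\infty$, $|Z_{jk}/6|\le1$. If $md\le K$, we pad $Z$ with independent signs and take $x=Z/6$. This defines a law in $\mathcal P$.

For $\beta\in\mathbb R^d$, let $L\beta$ have entries $\beta_j/\sqrt m$ on block $j$ and zero elsewhere. Then
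$$\|L\beta\|_2=\|\beta\|_2,\qquad Z'L\beta=p^{-1/2}B\,Y'\beta. \tag{A.11}$$
When $b^0=L\beta$, only assets with $B=1$ carry information about $\beta$.

**Part (a).** We may assume $S\ge16$. Let $m=d$ be the largest power of two with $m^2\le S$, and let $Y$ be a uniform row of an $m\times m$ Hadamard matrix. Every $L\beta$ is then $S$-sparse.

Suppose $N\le m\log m/(4p)$. Call a Hadamard row missing if it never occurs together with $B=1$. Each row is missing with probability $(1-p/m)^N\ge m^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some row is missing with probability at least $1-m^{-1/2}\ge1/2$.

Draw $\beta\sim\mathcal N(0,t^2I)$. Given the design variables, the component of $\beta$ along a missing row is $\mathcal N(0,t^2)$ and independent of $\mu_R$. As $t\to\infty$, the probability that $\|\tilde b-L\beta\|_2\le Q_0$ is therefore at most $1/2+o(1)$. This contradicts the hypothesis. Hence
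$$N>\tfrac14m^2\theta^2\log m\gtrsim S(\log eS)^{1+2/\alpha}.$$

**Part (b).** The hypothesis implies that of (a), which suffices when $K<256S$. Otherwise let $G=\lfloor K/S\rfloor\ge256$, $m=\lfloor\sqrt S\rfloor$ and $d=mG$. Let $Y$ have independent uniform signs.

Divide $\{1,\dots,d\}$ into $m$ groups of size $G$. Let $\mathcal B$ be the set of unit vectors with exactly one entry $m^{-1/2}$ in each group. For $\beta\in\mathcal B$, the vector $L\beta$ is $S$-sparse and $\|L\beta\|_1\le\sqrt S$. Two points of $\mathcal B$ at distance less than one agree in more than $m/2$ groups. An open ball of radius $1/2$ therefore contains at most a fraction $2^mG^{-m/2}\le G^{-3m/8}$ of $L\mathcal B$.

Set $\Gamma=2Q+6$ and $t=\Gamma(Q_0+1)$. Draw $\beta_0,\dots,\beta_{J-1}$ independently and uniformly from $\mathcal B$, and let
$$b^0=t\sum_{k<J}\Gamma^kL\beta_k.$$
Given $\beta_{k+1},\dots,\beta_{J-1}$, subtract their contribution from $\mu_R$ and apply $\tilde b$. The levels below $k$ have total $\ell_2$ norm at most $t\Gamma^k/(\Gamma-1)$, and total $\ell_1$ norm at most $\sqrt S$ times that. So, with probability at least $3/4$,
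$$\|\tilde b-t\Gamma^kL\beta_k\|_2\le\frac{Q+2}{\Gamma-1}\,t\Gamma^k<\tfrac12t\Gamma^k.$$
By Fano's inequality, the mutual information between $\beta_k$ and the data, given the higher levels, is at least
$$\tfrac34\cdot\tfrac38m\log G-\log2\ge\tfrac18m\log G.$$

Sum over $k$ by the chain rule. Conditionally on the design variables, (A.11) and the capacity formula for a Gaussian channel bound the total information from above. After Jensen's inequality in $Y$, we obtain
$$\frac J8\,m\log G\le\frac{Np}2\log\Big(1+\frac{t^2\Gamma^{2J}}{p\sigma^2}\Big).$$
Dividing by $J$ and letting $J\to\infty$ gives
$$N\ge\frac{m^2\theta^2\log G}{8\log\Gamma}\gtrsim\frac{S(\log eS)^{2/\alpha}\log(K/S)}{\log(Q+2)}.$$
Since $\log(eK)=\log(eS)+\log(K/S)$, this bound and (a) prove (b). □

### A.6 Proof of Proposition 2.1

We use Theorem 3.1 of Błasiok et al. (2019), with the kernel vector identified in its proof. Keep each row of the Walsh–Hadamard matrix of order $2^{3k}$ independently, with probability at most $ck^22^{-2k}$. As $k\to\infty$, with probability tending to one, the kept rows annihilate the indicator vector of some $k$-dimensional subspace of $\mathbb F_2^{3k}$.

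Construct $Z$ as in Appendix A.5, with $m=2^k$ and with $Y$ a uniform row of this matrix. Put $S_0=4^k$ and
$$N=\lfloor c'2^kk^2/p\rfloor\asymp S_0k^{2+2/\alpha},$$
where $c'$ is small. With probability tending to one, at most $2Np$ assets have $B=1$, while a Poisson variable of mean $4Np$ exceeds $2Np$. That Poisson number of uniform draws keeps rows independently, each with probability at most $4Np/2^{3k}$. By coupling and (A.11), with probability tending to one there is a vector $v^*$ with $S_0$ entries equal to one, and the others zero, such that $Z_i'v^*=0$ for all $i\le N$.

Let $S=\lceil S_0\sqrt k\rceil$ and $K=S+16^k$. Independently draw uniform signs $W\in\{\pm1\}^S$ and $g\in\{\pm1\}$, and $H\sim\text{Bernoulli}(1/2)$. Define the row
$$x=\frac16\Big(HW,\ \ (1-H)Z+H\Big(\frac{2\cdot\mathbf 1'W}S+\frac g{\sqrt S}\Big)\mathbf 1\Big).$$
For $u=(u_s,v)$, put $t=\mathbf 1'v/\sqrt S$ and $w=u_s+2t\mathbf 1/\sqrt S$. Then
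$$6x'u=H(W'w+gt)+(1-H)Z'v.$$
Hence $72\|u\|_\Sigma^2=\|w\|_2^2+t^2+\|v\|_2^2\ge\|u\|_2^2/5$, and Assumption 2 holds with $\phi^2=1/360$. Assumption 1 holds as in Appendix A.5. Also, $N/N_*\asymp\sqrt k$.

Take $v=v^*$ and $w=0$. Then $\|u_s\|_1=2\|v^*\|_1$, so $u$ lies in the cone associated with the support of $v^*$. Since $\|u\|_{\hat\Sigma}^2\le t^2=(S_0/S)\|v^*\|_2^2$, we get $\phi_0^2\le S_0/S\to0$.

Now let $\epsilon=0$, and let $b^0$ be a large positive constant on the first $S$ coordinates and zero elsewhere. Let $F$ have rows $H_i(W_i',g_i)$. Because $\|v\|_1\ge\sqrt St$, the objective at $b^0+u$ is at least
$$\lambda\|b^0\|_1+\frac1{72}\|F(w',t)'\|_2^2+\lambda(\mathbf 1'w-\sqrt St). \tag{A.12}$$
Equality holds if $v$ is a non-negative multiple of $v^*$ and $b^0_s+u_s\ge0$.

The rows of $F$ are subgaussian vectors and $S=o(N)$, so $\|2F'F/N-I\|\to0$ in probability (Vershynin, 2012, Theorem 5.39). The minimizer of (A.12) therefore satisfies
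$$\hat t=(72+o_p(1))\frac{\lambda\sqrt S}N,\qquad \|\hat w\|_2=(72+o_p(1))\frac{\lambda\sqrt S}N.$$
Choose $\hat v=\sqrt S\,\hat t\,v^*/S_0$. If the non-zero entries of $b^0$ are large enough, equality holds in (A.12) with probability tending to one. This choice then defines an OWL minimizer, and
$$\|\hat b-b^0\|_2\ge\|\hat v\|_2=\sqrt{S/S_0}\;\hat t\gtrsim k^{1/4}r.\qquad\square$$
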